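# Whitening and Change-Point Detection for Weakly Separable Functional Data with Nearly Minimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak separability models curves at $p$ locations through $R$ common temporal components, each with its own spatial covariance. We determine how many replicates this structure requires. For Gaussian data, $(p+R)^{1+o(1)}$ replicates suffice to estimate the full $pR\times pR$ covariance in relative operator norm, and order $p+R$ are necessary. The temporal basis is unknown, and there is no assumption on eigengaps, condition numbers or spatial dependence. With the same sample size, a mean change can be detected at the rate that is minimax optimal when the covariance is known, and its support can be recovered with finite-sample error control. With fewer than $\max(p,R)$ replicates, no test has nontrivial worst-case power at any signal strength. Our estimator uses a hidden sign symmetry to confine the errors shared by independent fits to a small searchable family. The search is exhaustive, and a low-degree polynomial bound suggests that efficient methods need nearly $pR$ replicates, as they would without any structure.

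## 1. Introduction

### 1.1. Motivation and Background

Song, Liang and Zou (2025) study yearly curves recorded at $p$ stations. They ask whether the mean has changed and, if so, at which stations. Their main modeling step replaces the space-time separability of Gromenko, Kokoszka and Reimherr (2017) by *weak separability* (Liang et al., 2023), also called partial separability (Zapata, Oh and Petersen, 2022). With $R$ components, the error in year $i$ is
$$
\varepsilon_i(\mathbf s_j;t)=\sum_{r=1}^R\xi_{ir}(\mathbf s_j)\psi_r(t),\qquad j=1,\dots,p. \tag{1.1}
$$
The score fields are mutually uncorrelated and have their own spatial covariance matrices $\Sigma_1,\dots,\Sigma_R$.

Their statistics standardize each score by its marginal variance. Much more can be done if the full covariance $C$ is known. A shift $\Delta$ after year $\tau^*$ is then as visible as its Mahalanobis energy
$$
\mathcal E=\frac{\tau^*(n-\tau^*)}{n}\,\Delta^{\rm T}C^{-1}\Delta \tag{1.2}
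$$
allows. For a change at one station, (1.2) replaces each marginal variance by the conditional variance given the other stations. In a dense network this can be far smaller.

To exploit (1.2) one needs to whiten the data, which takes $n\ge pR$ years if $C$ is unrestricted. This paper asks how many years it takes under weak separability alone. The answer measures the statistical value of the assumption.

### 1.2. Challenges and Connections to Existing Works

For separable covariances the question was settled by Franks et al. (2021). Up to logarithmic factors, $\max(p/R,R/p)$ replicates suffice in relative operator norm, whatever the condition number. Their proof rests on geodesic convexity of the matrix normal likelihood.

For weak separability, the usual approach estimates the $\psi_r$ from the covariance averaged over locations. Zapata et al. (2022) obtain entrywise concentration in terms of its eigengaps. Song et al. (2025) prove consistency assuming distinct eigenvalues and well-conditioned $\Sigma_r$. The first challenge is that this average can carry no information about the basis, as happens when the $\Sigma_r$ have equal traces. Covariances with a known symmetry can be estimated by group averaging (Shah and Chandrasekaran, 2012), but here the symmetry depends on the unknown basis.

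The second challenge is the loss. The model has order $Rp^2+R^2$ parameters, and whitening requires relative accuracy in every direction, including directions of arbitrarily small variance. To our knowledge, the best available sample size that works uniformly over the model is the unstructured one, of order $pR$.

On the testing side, Liu, Gao and Samworth (2021) find the minimax detection rate for a known covariance. Their result for a general unknown covariance uses Euclidean separation and needs $n$ at least proportional to the dimension. Bücher and Decker (2026) control the family-wise error for functional panels under unrestricted cross-sectional dependence, with power stated through the sizes of the individual changes. Neither gives detection at the scale (1.2) when $n\ll pR$.

### 1.3. Our Contributions

- We show that the sample complexity of estimating a weakly separable covariance in relative operator norm is $(p+R)^{1+o(1)}$ (Theorems 2.1 and 2.2). The upper bound also covers nonorthogonal bases.
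- With this many replicates, we attain the known-covariance minimax rate for change detection and give a support estimator with finite-sample error control (Theorem 3.1). If $n<\max(p,R)$, detection is impossible at every energy (Theorem 4.1).
- We show that polynomials of degree $D$ cannot detect the change, however large its energy, when $D(n+D)=o(pR)$ (Theorem 4.2).

The results concern what is statistically possible. The estimator is not practical, and we report no numerical study. We assume Gaussian errors, exact weak separability and a finite, arbitrarily large $R$. Whether the factor $(p+R)^{o(1)}$ can be removed remains open.

### 1.4. Organization

Section 2 introduces the model and the covariance estimator. Section 3 treats detection and support recovery, and Section 4 gives the limits of detection. All proofs are in the Appendix.

### 1.5. Notations

Throughout, $p,R\ge2$, $d=pR$ and $q=p+R$. The letter $A$ denotes a universal constant that may change between appearances. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|x\|_M^2=x^{\rm T}Mx$ for $M\succ0$. The compression of a symmetric matrix $M$ to a subspace $V$ is $M_V$. The set of *product vectors* is $\mathcal X=\{v\otimes a:v\in\mathbb R^p,\ a\in\mathbb R^R\}$. Relative error is measured by the metric
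$$
\operatorname{dist}(M,M')=\min\{\epsilon\ge0:\ e^{-\epsilon}M\preceq M'\preceq e^{\epsilon}M\}.
$$

## 2. The basic change-point model and covariance estimation

### 2.1. Weakly separable covariance structure

**Assumption 2.1.** The curves lie in an $R$-dimensional function space. In coordinates, the observations are
$$
X_i=\mu+\Delta\,\mathbb I(i>\tau^*)+\varepsilon_i\in\mathbb R^p\otimes\mathbb R^R,\qquad i=1,\dots,n,
$$
where $1\le\tau^*<n$ and the $\varepsilon_i$ are i.i.d. $N(0,C)$ with $C\succ0$.

**Definition 1.** The class $\mathcal W$ consists of all matrices
$$
C=\sum_{r=1}^R\Sigma_r\otimes\psi_r\psi_r^{\rm T}
$$
with $\Sigma_r\succ0$ and $\psi_1,\dots,\psi_R$ a basis of $\mathbb R^R$. The subclass with an orthonormal basis is $\mathcal W_\perp$.

The class $\mathcal W_\perp$ is the weakly separable model (1.1). The larger class $\mathcal W$ also contains every sum of two positive definite separable covariances, by simultaneous diagonalization. Our upper bounds hold over $\mathcal W$, and our lower bounds hold over $\mathcal W_\perp$.

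Let $\ell=\log(4d)$. For a sufficiently large universal constant $A_0$, put
$$
N(\epsilon)=\frac{p+R}{\epsilon^2}\,\log^2(2/\epsilon)\,\exp\big\{A_0\sqrt{\ell\log\ell}\,\big\}.
$$
Since $d\le q^2$, we have $N(\epsilon)=(p+R)^{1+o(1)}$ for fixed $\epsilon$.

**Theorem 2.1.** *Let $\epsilon\in(0,1]$, $\alpha\in(0,1)$ and $n\ge N(\epsilon)\log(2/\alpha)$. There is an estimator $\widehat C\succ0$, based on $n$ i.i.d. $N(0,C)$ vectors, such that*
$$
\inf_{C\in\mathcal W}\Pr\big(e^{-\epsilon}C\preceq\widehat C\preceq e^{\epsilon}C\big)\ge1-\alpha .
$$
*The conclusion persists if one observation is replaced by an arbitrary vector.*

**Theorem 2.2.** *There is a universal $c>0$ with the following property. If $\epsilon\le1/5$ and $n\le c(p+R)/\epsilon^2$, then every estimator based on $n$ i.i.d. $N(0,C)$ vectors satisfies $\Pr\{\operatorname{dist}(\widehat C,C)>\epsilon\}\ge1/2$ for some $C\in\mathcal W_\perp$.*

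### 2.2. The proposed estimation procedure

The procedure repeatedly reduces the *number* of directions in which an estimate is wrong. Fix $\eta=1/50$ and $\Lambda=20R^2$.

**Definition 2.** An estimator $\widehat C\succ0$ is *$(k,\delta)$-accurate* if, for every $C\in\mathcal W$, the following holds with probability at least $1-\eta$: $\widehat C\preceq\Lambda C$, and at most $k$ eigenvalues of $C^{-1}\widehat C$ lie outside $[e^{-\delta},e^{\delta}]$.

Here $k$ is a real number, and $k<1$ forces $\operatorname{dist}(\widehat C,C)\le\delta$. Independent estimates will be combined by a matrix analogue of the median.

**Definition 3.** A matrix $M\succ0$ is a *$\gamma$-center* of symmetric matrices $M_1,\dots,M_L$ if for every $x$ there are $y_1,\dots,y_L$ with
$$
\frac1L\sum_{l=1}^L\|y_l-x\|_M^2\le\frac{\|x\|_M^2}{16},\qquad
\max_l\|(M_l-M)y_l\|_{M^{-1}}\le\gamma\|x\|_M .
$$

For $d\times j$ matrices $Z$ and $W$, define the *repair map*
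$$
\mathcal R_{Z,W}(M)=(I-ZW^{\rm T})M(I-ZW^{\rm T})^{\rm T}+ZZ^{\rm T},
$$
which is the identity map when $j=0$. Given $k$ and $\delta$, set
$$
L=\lceil8\eta^{-2}\log(4d/\eta)\rceil,\quad J=\frac k\eta\log\Big(1+\frac{\Lambda^2}{\delta^2}\Big),\quad \zeta=\frac{\delta}{18\Lambda\sqrt d},\quad \theta=36\delta .
$$

**Algorithm 1** (One refinement step). The inputs are a $(k,\delta)$-accurate estimator and a batch size $m$. All samples used below are disjoint.

1. *Pilot.* Let $S$ be the second-moment matrix of $m$ observations. Choose $C_0\in\mathcal W$ with $\frac12w^{\rm T}C_0w\le w^{\rm T}Sw\le2w^{\rm T}C_0w$ for all $w\in\mathcal X$.
2. *Dictionaries.* Using Lemma C.5, take a $\zeta/(2\sqrt R)$-net $\mathcal N_+$ of $\{w\in\mathcal X:\|w\|_{C_0}\le2\sqrt R\}$ in the norm $\|\cdot\|_{C_0}$. Define $\mathcal N_-$ in the same way with $C_0^{-1}$ in place of $C_0$.
3. *Symmetrized copies.* For each $l=1,\dots,L$:
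   - Take $R$ observations, and let $O$ be the $R\times R$ matrix whose columns are their curves at the first location.
   - Apply the input estimator to new observations multiplied by $I\otimes O^{-1}$, and call the result $M$.
   - Set $C_l=(I\otimes O)M(I\otimes O)^{\rm T}$.
4. *Candidates.* For every $0\le j\le J$, $Z\in\mathcal N_-^j$ and $W\in\mathcal N_+^j$, choose one $4\delta$-center of $\mathcal R_{Z,W}(C_1),\dots,\mathcal R_{Z,W}(C_L)$, if one exists. Let $\mathcal F$ be the set of chosen centers $M$ with $M\preceq5RC_0$.
5. *Selection.* Let $S'$ be the second-moment matrix of $m$ observations. Let $V(M,M')$ be the span of the eigenvectors of $M'^{-1}M$ with eigenvalues above $e^{4\theta}$. Output any $M\in\mathcal F$ such that
$$
e^{-2\theta}\le T_V(M):=\frac{\operatorname{tr}(M_V^{-1}S'_V)}{\dim V}\le e^{2\theta} \tag{2.1}
$$
for all $V\in\{V(M,M'),V(M',M):M'\in\mathcal F\}$ with $\dim V>h$. The parameter $h$ is set in Appendix B.1.

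If a step cannot be completed, the output is $I$. All choices are made from semialgebraic families and can therefore be made measurably. The estimator of Theorem 2.1 applies Algorithm 1 recursively about $\sqrt{\ell/\log\ell}$ times, starting from the pilot.

### 2.3. An intuitive explanation of the procedure

Variances of product vectors can be estimated uniformly from about $p+R$ observations. This is not enough by itself.

**Remark 1.** Let $R=b+1$, with coordinates $e_0,\dots,e_b$. Let $G_1,\dots,G_b$ be anticommuting real symmetric matrices with $G_a^2=I$, which exist for $p=2^b$. Let $U$ be the reflection exchanging $e_0$ and $\bar e=b^{-1/2}\sum_{a\ge1}e_a$. Set
$$
C=I+\tfrac12\sum_{a=1}^bG_a\otimes e_ae_a^{\rm T},\qquad C'=(I\otimes U)C(I\otimes U).
$$
Both belong to $\mathcal W_\perp$ and have spectrum in $[1/2,3/2]$. For a unit vector $v$ we have $\sum_a(v^{\rm T}G_av)^2\le1$. Hence $N_v=\frac12\sum_a(v^{\rm T}G_av)e_ae_a^{\rm T}$ satisfies $\|UN_vU-N_v\|\le\sqrt2\|N_v\bar e\|\le b^{-1/2}$. So the quadratic forms of $C$ and $C'$ differ by at most $b^{-1/2}$ on unit product vectors. Yet $\|(C'-C)(v\otimes e_0)\|=1/2$.

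The extra information comes from symmetry. Changing the sign of any score field in (1.1) preserves the law of the data. Step 3 makes the estimation error inherit this invariance, although the sign changes are unknown. A related symmetry argument gives unbiasedness in distributed PCA (Fan et al., 2019).

Errors that vary between copies are removed by taking a center. Errors shared by many copies are described by an invariant matrix, so they can be confined to a span of product vectors. Lemma A.2 shows that about $k$ such vectors suffice. Each costs about $p+R$ bits to guess, whereas a general vector costs $pR$.

Step 4 therefore produces roughly $e^{k(p+R)}$ candidates, one of which is accurate in every direction. A candidate that is wrong in $h$ directions is exposed except with probability about $e^{-mh\delta^2}$. Taking $m$ near $g(p+R)/\delta^2$ thus divides the number of wrong directions by $g$.

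The strategy of guessing a short description and then testing appears in the compression schemes of Ashtiani et al. (2020). Step 5 is a pairwise selection rule in the manner of Yatracos (1985).

## 3. Change-point detection and support recovery based on whitening

### 3.1. Test statistics

Let $\mathcal A$ be the set of locations at which $\Delta$ is nonzero. For $S\subseteq\{1,\dots,p\}$, let $U_S$ be the space of shifts supported on $S$. The energy that $S$ leaves unexplained is
$$
\mathcal E(S)=\frac{\tau^*(n-\tau^*)}{n}\min_{y\in U_S}\|\Delta-y\|_{C^{-1}}^2,
$$
so that $\mathcal E(\varnothing)=\mathcal E$. Fix a family $\mathfrak S$ of candidate supports, such as spatial clusters, each of size at most $s$.

**Algorithm 2** (Testing candidate supports).

1. Split the years $n/3<i\le2n/3$ into disjoint consecutive pairs. Apply Theorem 2.1 to the differences $(X_{i+1}-X_i)/\sqrt2$, with accuracy $\log2$ and error probability $\alpha/2$, to obtain $\widehat C$.
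2. For powers of two $1\le t\le n/3$, form the contrasts of Liu et al. (2021),
$$
Z_t=(2t)^{-1/2}\Big(\sum_{i>n-t}X_i-\sum_{i\le t}X_i\Big).
$$
Also put $Z'=(X_2-X_1)/\sqrt2$ and $Z''=(X_n-X_{n-1})/\sqrt2$.
3. Let $P_{S,S'}$ project orthogonally onto the orthogonal complement of $\widehat C^{-1/2}U_S$ in $\widehat C^{-1/2}U_{S\cup S'}$. With $f_{S,S'}(z)=\|P_{S,S'}\widehat C^{-1/2}z\|^2$, compute
$$
Q(S)=\max_{S'\in\mathfrak S}\max_t\Big[f_{S,S'}(Z_t)-\min\{f_{S,S'}(Z'),f_{S,S'}(Z'')\}\Big].
$$
4. Reject $S\in\mathfrak S$ if $Q(S)>2u$, where $u=4(\sqrt{sRx}+x)$ and $x=\log\{6|\mathfrak S|^2\log_2(4n)/\alpha\}$.

### 3.2. Theoretical property

**Theorem 3.1.** *Suppose Assumption 2.1 holds with $C\in\mathcal W$, and $n\ge6N(\log2)\log(4/\alpha)+6$. With probability at least $1-\alpha$, both of the following hold.*

*(a) No $S\in\mathfrak S$ containing $\mathcal A$ is rejected.*

*(b) If some member of $\mathfrak S$ contains $\mathcal A$, then every $S\in\mathfrak S$ with $\mathcal E(S)>144u$ is rejected.*

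For the global test, take $\mathfrak S=\{\varnothing,\{1,\dots,p\}\}$ and declare a change when $\varnothing$ is rejected.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the global test has level $\alpha$. There is a constant $A_\alpha$, depending only on $\alpha$, such that its power is at least $1-\alpha$ whenever*
$$
\mathcal E\ge A_\alpha\Big\{\sqrt{pR\log\log(8n)}+\log\log(8n)\Big\}. \tag{3.1}
$$

By Theorem 1 of Liu et al. (2021), the expression in braces is the minimax detection rate even when $C=I$ is known. At this sample size, an unknown weakly separable covariance therefore costs only a constant factor.

For support recovery, let $\mathcal M$ be the intersection of the sets that are not rejected, with $\mathcal M=\varnothing$ if all are rejected.

**Corollary 3.2.** *Suppose in addition that $\mathcal A\in\mathfrak S$. With probability at least $1-\alpha$, we have $\mathcal M\subseteq\mathcal A$, and $\mathcal M$ contains every location $j$ such that $\mathcal E(S)>144u$ for all $S\in\mathfrak S$ with $j\notin S$.*

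Both corollaries follow directly from Theorem 3.1.

## 4. Statistical and computational limits of detection

**Theorem 4.1.** *Let $n<\max(p,R)$, and fix any $\tau^*$ and $\rho>0$. If a test has level $\alpha$ for all $C\in\mathcal W_\perp$, then the infimum of its power over alternatives with $C\in\mathcal W_\perp$, $|\mathcal A|=1$ and $\mathcal E=\rho$ is at most $\alpha$. With $\mathcal W_\perp$ replaced by all positive definite matrices, the same holds whenever $n<pR$.*

Thus the sample size needed for (3.1) lies between $\max(p,R)$ and $(p+R)^{1+o(1)}$ under weak separability, and is at least $pR$ without it.

We next consider computation. Let $\mathbb Q$ be the null law with $\mu=0$ and $C=I$. For $\rho\ge1$, define a mixture $\mathbb P$ of alternatives as follows. Draw independent uniform unit vectors $v\in\mathbb R^p$ and $\psi\in\mathbb R^R$, and put $w=v\otimes\psi$. Take $\mu=0$ and
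$$
C=I-(1-\kappa)ww^{\rm T}\in\mathcal W_\perp,\qquad\kappa=1/(n\rho),
$$
and let $\Delta$ be the positive multiple of $w$ for which $\mathcal E=\rho$.

**Theorem 4.2.** *Suppose $\omega=D(n+D)/(pR)\le1/2$. For every $\rho\ge1$, every $\tau^*$ and every polynomial $f$ of degree at most $D$ in the data,*
$$
(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le6\omega\operatorname{var}_{\mathbb Q}(f).
$$

**Remark 2.** If $n\le(pR)^{1-c}$ for a fixed $c>0$, no polynomial of polylogarithmic degree separates $\mathbb P$ from $\mathbb Q$. This is standard evidence of computational hardness (Kunisky, Wein and Bandeira, 2019), though not a proof of it. Our calculation adapts that of Bandeira, Kunisky and Wein (2020) for negatively spiked Wishart matrices. Once $n$ is a large multiple of $pR$, sample covariance matrices can replace Algorithm 1, and the global test runs in polynomial time.

## Appendix A: Main Lemmas

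The following lemmas analyze Algorithm 1. Throughout, $C\in\mathcal W$ and $0<\delta\le1/180$.

**Lemma A.1.** *If $m\ge Aq\log d$, then with probability at least $1-\eta/4$ the pilot exists and satisfies $(4R)^{-1}C\preceq C_0\preceq4RC$.*

The next lemma is the main step.

**Lemma A.2.** *There are nonrandom $d\times j$ matrices $Z^*$ and $W^*$, with $j\le J$, whose columns are product vectors of unit norm in $\|\cdot\|_{C^{-1}}$ and $\|\cdot\|_C$ respectively, and which have the following property. With probability at least $1-\eta/4$, the matrix $C$ is a $4\delta$-center of $\mathcal R_{Z,W}(C_1),\dots,\mathcal R_{Z,W}(C_L)$ for all $Z,W$ whose columns are within $\zeta$ of those of $Z^*,W^*$ in these norms.*

**Lemma A.3.** *If $\gamma\le1/12$, any two $\gamma$-centers $M,M'$ of the same matrices satisfy $\operatorname{dist}(M,M')\le9\gamma$.*

**Lemma A.4.** *Let $\mathcal F$ be a fixed finite family of positive definite matrices containing some $M^*$ with $\operatorname{dist}(M^*,C)\le\theta\le1$. With probability at least $1-4|\mathcal F|e^{-mh\theta^2/6}$, Step 5 returns an $M$ for which at most $2h$ eigenvalues of $C^{-1}M$ lie outside $[e^{-5\theta},e^{5\theta}]$.*

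## Appendix B: Technical Details

### B.1. Proof of Theorem 2.1

*One refinement.* Let $k\ge1/2$, $\delta\le1/180$ and $g\ge1$. Run Algorithm 1 with $h=k/(2g)$ and
$$
m\ge Agq\,\delta^{-2}\log^2(d/\delta). \tag{B.1}
$$
We claim that its output is $(k/g,180\delta)$-accurate.

Work on the events of Lemmas A.1 and A.2. By Lemma A.1, the norms $\|\cdot\|_C$ and $\|\cdot\|_{C_0}$ agree within a factor $2\sqrt R$, and so do their duals. Hence the dictionaries contain $\zeta$-approximations of all columns of $W^*$ and $Z^*$.

For this choice of $(Z,W)$, Lemma A.2 shows that $C$ is a $4\delta$-center. Step 4 therefore chooses some center $M^*$, and Lemma A.3 gives $\operatorname{dist}(M^*,C)\le36\delta=\theta$. Since $M^*\preceq e^{1/5}\,4RC_0\preceq5RC_0$, we have $M^*\in\mathcal F$. Every member of $\mathcal F$ is at most $5RC_0\preceq\Lambda C$.

By Lemma C.5,
$$
\log|\mathcal F|\le\log(J+1)+2Jq\log(220Rd^{3/2}/\zeta)\le Akq\log^2(d/\delta).
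$$
The family $\mathcal F$ is independent of $S'$. If the constant in (B.1) is large enough, the failure probability in Lemma A.4 is at most $\eta/4$. The total failure probability is then below $\eta$, which proves the claim.

*Recursion.* Put
$$
T=\lceil\sqrt{\ell/\log\ell}\,\rceil,\quad g=(2d)^{1/T},\quad k_t=d/g^t,\quad\delta_t=180^{t-T}\epsilon/3 .
$$
Let $m$ be the least integer satisfying (B.1) for $\delta_0$. It then satisfies (B.1) for every $\delta_t$. By Lemma A.1, the pilot is $(k_0,\delta_0)$-accurate and uses $n_0=m$ observations. After $T$ refinements we have a $(1/2,\epsilon/3)$-accurate estimator.

The sample sizes satisfy $n_{t+1}=L(n_t+R)+2m\le(2L+2)n_t$, and $L\le A\ell$. Therefore
$$
n_T\le(A\ell)^T(2d)^{1/T}\,\frac{q}{\epsilon^2}\log^2\Big(\frac{3\cdot180^Td}{\epsilon}\Big)\le\frac q{\epsilon^2}\log^2(2/\epsilon)\,e^{A\sqrt{\ell\log\ell}} .
$$

*Confidence and contamination.* We use the usual metric median; see Hsu and Sabato (2016). Run the estimator on $B=\lceil10\log(2/\alpha)\rceil$ disjoint samples. By Hoeffding's inequality, with probability at least $1-e^{-B/10}\ge1-\alpha$, at least $3B/4$ results lie within $\epsilon/3$ of $C$. Since $B\ge7$, more than half still do after one observation is replaced.

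Output a result that is within $2\epsilon/3$ of more than half of the results. Such a result exists on this event, and the triangle inequality puts it within $\epsilon$ of $C$. ∎

### B.2. Proof of Theorem 2.2

The set $\mathcal X$ contains a linear subspace of dimension $\max(p,R)$. By the standard packing bound for spheres, this subspace contains $M\ge\max(2,e^{c'q})$ unit vectors $w$ with pairwise inner products at most $1/2$ in absolute value, where $c'>0$ is universal.

Put $a=5\epsilon\le1$ and $C_w=I+aww^{\rm T}\in\mathcal W_\perp$. Evaluating quadratic forms at $w$ shows that the matrices $I$ and $C_w$ are pairwise at distance at least
$$
\log\frac{1+a}{1+a/4}\ge a\log1.6>2\epsilon,
$$
where the first inequality follows from concavity. The Kullback–Leibler divergence of the sample under $C_w$ from that under $I$ is $n\{a-\log(1+a)\}/2\le25n\epsilon^2/4$. For small $c$ this is at most $(\log M)/200$, and Lemma C.4 applies. ∎

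### B.3. Proof of Theorem 3.1

Step 1 of Algorithm 2 uses at least $n/6-1$ independent differences. All but at most one are $N(0,C)$. By Theorem 2.1, $C/2\preceq\widehat C\preceq2C$ with probability at least $1-\alpha/2$. Condition on such a $\widehat C$, which is independent of $Z_t$, $Z'$ and $Z''$.

There are at most $\log_2(4n)$ of these vectors. Each has covariance $C$ and mean proportional to $\Delta$. Fix $S,S'$, and write the image of one of them under $P_{S,S'}\widehat C^{-1/2}$ as $\nu+\xi$, with $\xi\sim N(0,\Gamma)$. The matrix $\Gamma$ is the same for all of them, has rank at most $sR$, and satisfies $\|\Gamma\|\le2$. By Lemma C.2 and the Gaussian tail bound,
$$
\big|\|\xi\|^2-\operatorname{tr}\Gamma\big|\le u,\qquad\nu^{\rm T}\xi\ge-2\sqrt x\,\|\nu\| \tag{B.2}
$$
with probability at least $1-3e^{-x}$. By the choice of $x$, (B.2) holds for all vectors and all $S,S'$ with probability at least $1-\alpha/2$.

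If $\mathcal A\subseteq S$, every $\nu$ vanishes. Then $Q(S)\le2u$, which proves (a).

For (b), take $S'\supseteq\mathcal A$. Let $t$ be the largest power of two not exceeding $\min(\tau^*,n-\tau^*,n/3)$. Then $t\ge\tau^*(n-\tau^*)/(3n)$ and $\mathbb EZ_t=\sqrt{t/2}\,\Delta$. The corresponding $\nu$ satisfies
$$
\|\nu\|^2=\frac t2\min_{y\in U_S}\|\Delta-y\|^2_{\widehat C^{-1}}\ge\frac{\mathcal E(S)}{12}>12u .
$$
At least one of $Z'$ and $Z''$ has mean zero. Hence (B.2) gives
$$
Q(S)\ge\|\nu\|^2-4\sqrt x\|\nu\|-2u\ge\tfrac12\|\nu\|^2-8x-2u>2u,
$$
because $8x\le2u$. ∎

### B.4. Proof of Theorem 4.1

For arbitrary positive definite $\Sigma$ and $H$, both
$$
\Sigma\otimes e_1e_1^{\rm T}+I\otimes(I-e_1e_1^{\rm T})\quad\text{and}\quad e_1e_1^{\rm T}\otimes H+(I-e_1e_1^{\rm T})\otimes I
$$
belong to $\mathcal W_\perp$. For the second, use an eigenbasis of $H$. We may therefore prescribe any covariance on a block of $b=\max(p,R)$ coordinates, with all other coordinates independent standard normal. In the unrestricted case take $b=pR$.

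Within the block, let the first $b-1$ coordinates be $x_i\sim N(0,I)$. Let the last coordinate be
$$
y_i=\beta^{\rm T}x_i+z_i+a\,\mathbb I(i>\tau^*),
$$
with independent $z_i\sim N(0,1)$. For every $\beta$, the shift affects one location and $\Delta^{\rm T}C^{-1}\Delta=a^2$. Take $a=0$ under the null, and choose $a$ so that $\mathcal E=\rho$ under the alternative.

Under both hypotheses, draw $\beta\sim N(0,t^2I)$. Let $G$ be the $n\times n$ Gram matrix of the $x_i$. It is almost surely positive definite because $n\le b-1$. Given the $x_i$, the vector $(y_i)$ is Gaussian with covariance $I+t^2G$, and its mean does not depend on $t$.

As $t\to\infty$, the conditional total variation distance between the hypotheses therefore tends to zero. By dominated convergence, so does the distance between the two mixtures. The average power of a level-$\alpha$ test is thus at most $\alpha+o(1)$. ∎

### B.5. Proof of Theorem 4.2

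Given $w$, the variables $w^{\rm T}X_i$ are independent $N(m_i,\kappa)$ with $\sum_im_i^2=\kappa\rho n/\tau^*\le1$. The orthogonal coordinates have their null law. So the likelihood ratio $L_w$ depends only on $(w^{\rm T}X_i)_{i\le n}$, and it is square integrable because $\kappa\le1$.

Let $L_w^{(j)}$ be its Hermite component of degree $j$. Its squared norm $c_j$ in $L^2(\mathbb Q)$ does not depend on $w$. Orthonormal Hermite polynomials of standard normal variables with correlation $r$ satisfy $\mathbb E\,h_a(\xi)h_b(\xi')=r^a\mathbb I(a=b)$. Hence $\langle L_w^{(j)},L_{w'}^{(j)}\rangle=c_j(w^{\rm T}w')^j$. By Cauchy–Schwarz,
$$
(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\operatorname{var}_{\mathbb Q}(f)\sum_{j=1}^Dc_j\,\mathbb E(w^{\rm T}w')^j, \tag{B.3}
$$
where $w'$ is an independent copy of $w$.

For $0<z<1$, Mehler's formula states that
$$
\sum_az^ah_a(y)h_a(y')=(1-z^2)^{-1/2}\exp\Big\{\frac{z(y+y')^2}{4(1+z)}-\frac{z(y-y')^2}{4(1-z)}\Big\}.
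$$
Integrate over independent $y,y'\sim N(m_i,\kappa)$ and multiply over $i$. With $\beta=1-\kappa$, this gives
$$
\sum_jc_jz^j=(1-\beta^2z^2)^{-n/2}\exp\Big\{\frac{z\sum_im_i^2}{1+\beta z}\Big\}\le e(1-z^2)^{-n/2}.
$$
Taking $z^2=2k/(n+2k)$ yields $c_{2k}\le e^{k+1}\{(n+2k)/(2k)\}^k$.

The odd moments of $w^{\rm T}w'$ vanish. The even ones satisfy $\mathbb E(w^{\rm T}w')^{2k}\le\{(2k-1)!!\}^2/d^k\le k^{2k}/d^k$. The sum in (B.3) is therefore at most
$$
e\sum_{1\le k\le D/2}\Big\{\frac{ek(n+2k)}{2d}\Big\}^k\le e\sum_{k\ge1}\omega^k\le6\omega .\qquad∎
$$

## Appendix C: Additional lemmas

The first four lemmas are known results.

**Lemma C.1** (Warren, 1968, in the form given by Goldberg and Jerrum, 1995). *A list of $m_0\ge q$ real polynomials of degree at most two in $q$ variables takes at most $(16em_0/q)^q$ sign vectors in $\{-,0,+\}^{m_0}$.*

**Lemma C.2** (Laurent and Massart, 2000, and the Chernoff bound). *If $\xi\sim N(0,\Gamma)$ and $x>0$, then*
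$$
\Pr\big(\big|\|\xi\|^2-\operatorname{tr}\Gamma\big|>2\|\Gamma\|_F\sqrt x+2\|\Gamma\|x\big)\le2e^{-x}.
$$
*Also, $\Pr\{|\log(\chi^2_\nu/\nu)|>\theta\}\le2e^{-\nu\theta^2/6}$ for $0<\theta\le1$.*

**Lemma C.3** (Tropp, 2012, Theorem 1.3). *Let $H_1,\dots,H_L$ be independent symmetric $d\times d$ matrices with $0\preceq H_l\preceq I$. Then $L^{-1}\sum_l(H_l-\mathbb EH_l)\preceq\eta I$ with probability at least $1-de^{-L\eta^2/8}$.*

**Lemma C.4** (a case of Tsybakov, 2009, Theorem 2.5). *Let $M\ge2$, and let $P_0,\dots,P_M$ have parameters at pairwise distance at least $2s$. If $\mathrm{KL}(P_j\|P_0)\le(\log M)/200$ for all $j$, then every estimator has error at least $s$ with probability at least $1/2$ under some $P_j$.*

The last lemma covers product vectors in any Euclidean norm. It is the reason no condition number appears in Theorem 2.1.

**Lemma C.5.** *For every $M\succ0$ and $a\in(0,1)$, each subset of $\{w\in\mathcal X:\|w\|_M\le1\}$ contains an $a$-net of itself, in the norm $\|\cdot\|_M$, with at most $(55d^{3/2}/a)^q$ elements.*

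## Appendix D: Proofs for the lemmas

### D.1. Proof of Lemmas A.1–A.4

**Proof of Lemma A.1.** Take a $1/(20d)$-net of $\{w\in\mathcal X:\|w\|_C=1\}$. By Lemmas C.2 and C.5, with probability at least $1-\eta/4$ we have both $\operatorname{tr}(C^{-1}S)\le2d$ and $|\log w^{\rm T}Sw|\le1/3$ on the net.

The trace bound gives $S\preceq2dC$. Moving to the nearest net point therefore changes $w^{\rm T}Sw$ by at most $1/5$. Hence $C$ itself satisfies the constraint in Step 1, and a pilot exists. The quadratic forms of any pilot $C_0$ and of $C$ agree within a factor $4$ on $\mathcal X$.

Let $(\phi_r)$ be the basis dual to $(\psi_r)$, and write $y=\sum_ry_r\otimes\phi_r$. The summands are $C$-orthogonal, so
$$
\|y\|_{C_0}^2\le R\sum_r\|y_r\otimes\phi_r\|_{C_0}^2\le4R\sum_r\|y_r\otimes\phi_r\|_C^2=4R\|y\|_C^2 .
$$
Since $C_0\in\mathcal W$, the same argument applies with the roles reversed. ∎

**Proof of Lemma A.2.**

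*Symmetry.* Put $K=\sum_r\Sigma_r^{1/2}\otimes\psi_re_r^{\rm T}$, so that $C=KK^{\rm T}$. Let $Y_l=K^{-1}C_lK^{-\rm T}$. These matrices are i.i.d.

The matrix $O$ in Step 3 is almost surely invertible. Given $O$, the transformed observations have a covariance in $\mathcal W$. Definition 2 is invariant under congruence. Hence the event
$$
\mathcal G_l=\{\|Y_l\|\le\Lambda,\ \text{and at most $k$ eigenvalues of $Y_l$ lie outside }[e^{-\delta},e^\delta]\}
$$
has probability at least $1-\eta$.

For $\sigma\in\{\pm1\}^R$, define $U_\sigma$ by $U_\sigma\psi_r=\sigma_r\psi_r$, and let $D_\sigma=I\otimes\operatorname{diag}(\sigma)$. Then $(I\otimes U_\sigma)K=KD_\sigma$.

Multiply all observations used for $C_l$ by $I\otimes U_\sigma$. Their law is unchanged. The matrix $O$ becomes $U_\sigma O$, so the input estimator receives exactly the same vectors. Thus $Y_l$ becomes $D_\sigma Y_lD_\sigma$, and
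$$
D_\sigma Y_lD_\sigma\overset{d}=Y_l\qquad\text{for all }\sigma. \tag{D.1}
$$

On $\mathcal G_l$, write $Y_l=I+E_l+F_l$. Here $F_l$ is the part of $Y_l-I$ on the eigenspaces of $Y_l$ with eigenvalues outside $[e^{-\delta},e^\delta]$. Then $\|E_l\|\le2\delta$, $\operatorname{rank}F_l\le k$ and $\|F_l\|\le\Lambda$. Off $\mathcal G_l$, set $F_l=0$. Define
$$
G_l=I+F_l^2/\delta^2 .
$$
This matrix also has the invariance (D.1). Write $G$ for a generic copy.

*Removing the shared errors.* For a subspace $V$, define
$$
\Gamma(V)=\mathbb E\big[I_V-(G_V)^{-1}\big],\qquad\Phi(V)=\mathbb E\log\det G_V\ge0 .
$$
Suppose $V$ is invariant under every $D_\sigma$. Then $\Gamma(V)$ commutes with their restrictions to $V$. Each projection $I\otimes e_re_r^{\rm T}$ equals $(I-D_\sigma)/2$ for a suitable $\sigma$. So $\Gamma(V)$ has an orthonormal eigenbasis consisting of vectors of the form $v\otimes e_r$.

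Start with $V=\mathbb R^d$. While $\Gamma(V)$ has an eigenvalue above $\eta$, choose a corresponding unit eigenvector $b=v\otimes e_r$ and replace $V$ by $V'=V\cap b^\perp$. Since $D_\sigma b=\pm b$, the subspace $V'$ is again invariant.

Cramer's rule gives $\det G_{V'}=\det G_V\cdot b^{\rm T}(G_V)^{-1}b$. Using $\log t\le t-1$, we obtain
$$
\Phi(V')\le\Phi(V)-b^{\rm T}\Gamma(V)b<\Phi(V)-\eta .
$$
Initially $\Phi\le k\log(1+\Lambda^2/\delta^2)$. The process therefore stops after $j\le\min(J,d)$ steps, at a nonrandom subspace $V$ with $\Gamma(V)\preceq\eta I_V$.

Let $B$ have the removed vectors as its columns. They are orthonormal, and $\Pi=I-BB^{\rm T}$ is the projection onto $V$. Set $Z^*=KB$ and $W^*=K^{-\rm T}B$. Their columns have the forms $\Sigma_r^{1/2}v\otimes\psi_r$ and $\Sigma_r^{-1/2}v\otimes\phi_r$. They are product vectors with the required unit norms.

*Averaging the remaining errors.* On $\mathcal G_l$, let $H_l$ equal $I_V-\{(G_l)_V\}^{-1}$ on $V$ and zero on $V^\perp$. Off $\mathcal G_l$, let $H_l=I$. Then $0\preceq H_l\preceq I$ and $\mathbb EH_l\preceq2\eta I$. By Lemma C.3 and the choice of $L$, with probability at least $1-\eta/4$,
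$$
L^{-1}\sum_lH_l\preceq3\eta I\preceq I/16 . \tag{D.2}
$$

Let $Z,W$ be as in the statement, and put $B_1=K^{-1}Z$ and $B_2=K^{\rm T}W$. Both are within $\zeta\sqrt d\le1$ of $B$ in operator norm. So $B_1B_2^{\rm T}$ and $B_1B_1^{\rm T}$ are within $3\zeta\sqrt d$ of $BB^{\rm T}$. The whitened repaired matrices are
$$
\widetilde Y_l=K^{-1}\mathcal R_{Z,W}(C_l)K^{-\rm T}=(I-B_1B_2^{\rm T})Y_l(I-B_1B_2^{\rm T})^{\rm T}+B_1B_1^{\rm T}.
$$
On $\mathcal G_l$, it follows that
$$
\big\|\widetilde Y_l-I-\Pi(Y_l-I)\Pi\big\|\le18\Lambda\zeta\sqrt d=\delta . \tag{D.3}
$$

Definition 3 is invariant under congruence. It therefore suffices to show that, on the event (D.2), $I$ is a $4\delta$-center of the $\widetilde Y_l$. Fix $x$.

Off $\mathcal G_l$, take $y_l=0$. Then $\|y_l-x\|^2=x^{\rm T}H_lx$ and $(\widetilde Y_l-I)y_l=0$.

On $\mathcal G_l$, take $a_l=\{(G_l)_V\}^{-1}\Pi x\in V$ and $y_l=a_l+BB^{\rm T}x$. Since $G_l\succeq I$, we have $\|a_l\|\le\|y_l\|\le\|x\|$. Moreover,
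$$
\|y_l-x\|^2+\delta^{-2}\|F_la_l\|^2=\|\Pi x\|^2-2a_l^{\rm T}\Pi x+a_l^{\rm T}G_la_l=x^{\rm T}H_lx\le\|x\|^2 .
$$
Combining this with (D.3) gives
$$
\|(\widetilde Y_l-I)y_l\|\le\delta\|y_l\|+\|E_la_l\|+\|F_la_l\|\le4\delta\|x\| .
$$

In both cases $\|y_l-x\|^2\le x^{\rm T}H_lx$. So (D.2) gives $L^{-1}\sum_l\|y_l-x\|^2\le\|x\|^2/16$, as required. ∎

**Proof of Lemma A.3.** Let $s=\exp\{\operatorname{dist}(M,M')/2\}$, so that $\|\cdot\|_M$ and $\|\cdot\|_{M'}$ agree within a factor $s$. Simultaneous diagonalization gives
$$
\beta:=\max\{x'^{\rm T}(M-M')x:\ \|x\|_M=\|x'\|_{M'}=1\}=s-s^{-1}.
$$
Take maximizers $x,x'$. Let $y_l$ and $y_l'$ be the vectors that Definition 3 supplies for $(M,x)$ and $(M',x')$. Put $a_l=\|y_l-x\|_M$ and $a_l'=\|y_l'-x'\|_{M'}$. The averages of $a_l$, $a_l'$ and $a_la_l'$ are at most $1/4$, $1/4$ and $1/16$.

The definition of $\beta$ gives
$$
y_l'^{\rm T}(M-M')y_l\ge\beta(1-a_l-a_l'-a_la_l').
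$$
On the other hand, by the symmetry of the matrices and Definition 3,
$$
y_l'^{\rm T}(M-M')y_l=y_l'^{\rm T}(M-M_l)y_l+y_l^{\rm T}(M_l-M')y_l'\le\gamma s(2+a_l+a_l').
$$
Averaging over $l$ yields $7\beta/16\le5\gamma s/2$. Hence $1-s^{-2}\le6\gamma\le1/2$, and $\operatorname{dist}(M,M')\le-\log(1-6\gamma)\le9\gamma$. ∎

**Proof of Lemma A.4.** For a fixed $V$, the statistic $T_V(C)$ has the law $\chi^2_\nu/\nu$ with $\nu=m\dim V$. The matrix $M^*$ is tested on at most $2|\mathcal F|$ subspaces, each of dimension above $h$. By Lemma C.2, with the stated probability, $|\log T_V(C)|\le\theta$ on all of them. On this event $M^*$ satisfies (2.1), so Step 5 returns some $M$.

Suppose $V=V(M,M^*)$ has dimension above $h$. Both $M$ and $M^*$ are then tested on $V$. Since $M_V\succ e^{4\theta}M_V^*$,
$$
T_V(M)<e^{-4\theta}T_V(M^*)\le e^{-2\theta},
$$
which contradicts (2.1). In the same way, $\dim V(M^*,M)>h$ would give $T_V(M)>e^{2\theta}$ on that subspace.

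So at most $2h$ eigenvalues of $(M^*)^{-1}M$ lie outside $[e^{-4\theta},e^{4\theta}]$. By the Courant–Fischer theorem, replacing $M^*$ by $C$ changes each ordered eigenvalue by a factor of at most $e^\theta$. ∎

### D.2. Proof of Lemma C.5

Each coordinate of $M^{1/2}(v\otimes y)$ is a quadratic polynomial in $(v,y)\in\mathbb R^q$. Let $t=a/\sqrt d$. Subtract from each coordinate each of the numbers $it$, for integers $|i|\le\lceil1/t\rceil$. This gives $m_0$ polynomials, with $q\le m_0\le5d^{3/2}/a$.

If two points of the unit ball have the same sign vector, each of these coordinates differs by at most $t$. The points are then within $a$ in $\|\cdot\|_M$. Choose one point of the given subset for each sign vector that occurs on it. By Lemma C.1 and $q\ge4$, at most $(55d^{3/2}/a)^q$ points are chosen. ∎
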